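# Worst-case damping in model reduction of mass-damper networks by clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear mass-damper network is clustered by an almost equitable partition, the $\mathcal H_2$ error in the dissipation output does not depend on the dampers. We ask how much the dampers can matter for an arbitrary partition. Suppose that clustering lowers the order by $d$, that $p$ vertices are forced, and that all forced or merged vertices have mass at least one. Then the squared error is at most $6d\log(1+p/(2d))$, for every connected graph and all dampers. This is optimal up to an absolute factor for all $d$ and $p$. If every vertex is forced with intensity equal to its mass, the almost equitable error is a lower bound, attained only by almost equitable partitions. The excess over it is at most half the logarithm of an explicit spanning-tree expression in the masses. For equal masses, this determines the worst case over the dampers within a factor of two, for each graph and each partition. Finally, we show that the upper bounds fail when springs are added.

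## I. Introduction

This paper takes up an observation of Monshizadeh and van der Schaft [1]. Building on results for consensus dynamics [2] and on the clustering scheme of [3], they computed the $\mathcal H_2$ error of clustering a mass-damper network by an *almost equitable partition*. They noted that the masses enter the answer, while the damper constants do not. The dampers are present in the hypothesis, however, since almost equitability is a system of linear equations in their constants. It is therefore natural to fix the graph, the masses and the partition, and to ask how far the error can move when the dampers are left completely free.

We show that the dampers can matter logarithmically, and no more. The triangle inequality gives a damper-independent bound on the squared error that is linear in the number $p$ of forced vertices. For masses bounded below and order reduction $d$, Theorem 4 replaces it by a bound of order $d\log(1+p/d)$, and Corollary 10 shows that this order is optimal. When all vertices are forced in proportion to their masses, Theorem 6 characterizes almost equitable partitions as the minimizers of the error, and bounds the excess error by means of spanning trees. For equal masses, Theorem 8 shows that this bound is sharp within a factor of two on *every* connected graph and for *every* partition. For example, merging two vertices of a cycle of $n$ forced unit masses has worst-case squared error $\frac12\log n+O(1)$, whereas the formula of [1] gives $\frac12$.

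Partitions that are not almost equitable have been treated by several authors. In [2] their error is bounded below by that of an almost equitable refinement. Upper bounds, for various outputs and norms, appear in [4], [5], [6] and in the work surveyed in [7]. They involve weight-dependent data such as Laplacian eigenvalues, Gramians or steady-state gains. Likewise, the quasi-optimality constant of a parabolic Galerkin method [8] depends on the energy form. The present results differ in two respects: (1) they hold uniformly over all edge weights, and (2) they are matched by lower bounds on the worst case over these weights. To our knowledge, this worst case has not been studied before. The proofs borrow Bode's phase integral [9], a standard factorization of the projection error (see [6, Thm. 2]), and the convexity argument of Ben-Tal and Teboulle for weighted least squares [10].

### A. Background on graphs and forests

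Let $\mathcal G$ be a connected graph with a set $\mathcal V$ of $n$ vertices and incidence matrix $D$. Multiple edges are allowed. The edges carry positive weights $r_e$, collected in a diagonal matrix $R$, and $L=DRD^T$. The vertices carry positive masses $m_i$, collected in a diagonal matrix $M$. We write $m(S)$ for the mass of $S\subset\mathcal V$, and $\sigma_M=m(\mathcal V)$. Logarithms are natural.

A partition of $\mathcal V$ into $\hat n$ cells is identified with its $n\times\hat n$ characteristic matrix $P$. We put $\hat M=P^TMP$ and assume that
$$d:=n-\hat n\ge1 .$$
A cell is *nontrivial* if it has at least two vertices, and its vertices are then called *merged*. If there are $c$ nontrivial cells and $t=d+c$ merged vertices, then
$$c\le d,\qquad t\le 2d,\qquad \prod_{\text{cells }C}|C|\le 2^d .\tag{1}$$

The *reduced graph* $\hat{\mathcal G}$ has the cells as vertices, and keeps every edge of $\mathcal G$ that joins different cells. A forest of $\hat{\mathcal G}$ is thus also a forest of $\mathcal G$. For an edge set $F$, let $D_F$ consist of the corresponding columns of $D$, and define
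$$J_F=D_F^TM^{-1}D_F,\qquad \hat J_F=D_F^TP\hat M^{-1}P^TD_F .$$
If $F$ is a forest, a maximal minor of $D_F$ equals $\pm1$ when exactly one vertex of each component is omitted, and is zero otherwise. The Cauchy–Binet formula therefore gives
$$\det J_F=\frac{\prod_S m(S)}{\prod_i m_i},\tag{2}$$
where $S$ runs over the components of $(\mathcal V,F)$, including isolated vertices. The same formula applies to $\hat J_F$ on $\hat{\mathcal G}$.

## II. Clustering errors for first-order physical network systems

Consider the mass-damper system
$$M\dot v=-Lv+Eu,\qquad y=R^{1/2}D^Tv ,$$
in which $\|y\|^2$ is the dissipated power. Clustering imposes the constraint $v\in\operatorname{im}P$. The original and reduced transfer matrices are
$$
\begin{aligned}
G(s)&=R^{1/2}D^T(sM+L)^{-1}E,\\
\hat G(s)&=R^{1/2}D^TP\,\big(P^T(sM+L)P\big)^{-1}P^TE .
\end{aligned}\tag{3}
$$
Apart from zero rows for the edges within cells, $\hat G$ is the transfer matrix of a mass-damper system on $\hat{\mathcal G}$, with masses $\hat M$ and input matrix $P^TE$. We study the squared $\mathcal H_2$ error
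$$\Xi:=\|G-\hat G\|_2^2 .$$

The partition is *almost equitable* if $M^{-1}L\operatorname{im}P\subset\operatorname{im}P$. Let the columns of $E$ be the unit vectors of a set $V_f$ of *forced vertices*, and let $\sigma_M^i$ be the mass of the cell containing $i$. It is shown in [1] that, for an almost equitable partition,
$$\Xi=\frac12\sum_{i\in V_f}\Big(\frac1{m_i}-\frac1{\sigma_M^i}\Big).\tag{4}$$
For other partitions, (4) is in general neither an upper nor a lower bound.

**Example 1.** Take three unit masses, edges $\{1,3\}$ and $\{2,3\}$ of weights $1$ and $\varepsilon$, and cells $\{1,2\}$ and $\{3\}$. Force the vertices $1,2,3$ in turn. Then $\|G\|_2^2=\frac13$, and $\|\hat G\|_2^2=\frac1{12},\frac1{12},\frac13$. As $\varepsilon\to0$, the inner product $\langle G,\hat G\rangle$ tends to $\frac17,0,\frac27$. Hence $\Xi$ tends to $\frac{11}{84},\frac5{12},\frac2{21}$, while (4) gives $\frac14,\frac14,0$.

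### A. A phase inequality

Both of our upper bounds rest on the following lemma. It bounds an integral over all frequencies by the values of a matrix function at zero and at infinity.

**Lemma 2.** *Consider a finite sum*
$$\Phi(s)=\Phi_0+\sum_{j\ge1}\frac{s}{s+\lambda_j}\,\Phi_j$$
*with $\lambda_j>0$ and real symmetric matrices $\Phi_0>0$, $\Phi_j\ge0$. For $\omega>0$, write $\Phi(\mathrm i\omega)=X+\mathrm iY$ with $X$ and $Y$ real. Then*
$$\sum_{j\ge1}\operatorname{trace}\Phi_j\Phi(\lambda_j)^{-1}
=\frac2\pi\int_0^\infty\operatorname{trace}Y(X+YX^{-1}Y)^{-1}\,\frac{d\omega}{\omega}
\le\log\frac{\det\Phi(\infty)}{\det\Phi_0}.$$

**Proof.** In the closed right half-plane the Hermitian part of $\Phi(s)$ is at least $\Phi_0$, so $\Phi(s)$ is invertible there. Moreover, $X>0$ and $Y\ge0$. The real rational function
$$f(s)=s^{-1}\operatorname{trace}\big(\Phi(s)-\Phi(-s)\big)\Phi(s)^{-1}$$
is regular at $0$ and is $O(|s|^{-2})$ at infinity. Its poles in the closed right half-plane are among the $\lambda_j$, and the residues add up to $-\sum_j\operatorname{trace}\Phi_j\Phi(\lambda_j)^{-1}$. Since
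$$\operatorname{Re}f(\mathrm i\omega)=\frac2\omega\operatorname{trace}Y(X+YX^{-1}Y)^{-1},$$
the residue theorem gives the equality.

Write the eigenvalues of $X^{-1/2}YX^{-1/2}$ as $\tan\theta_a$, with $0\le\theta_a<\pi/2$. Then
$$\operatorname{trace}Y(X+YX^{-1}Y)^{-1}=\sum_a\sin\theta_a\cos\theta_a\le\sum_a\theta_a .$$
Let $\ell$ be the branch of $\log\det\Phi$ on the closed right half-plane that is real on the positive axis. We have $\det\Phi(\mathrm i\omega)=\det X\prod_a(1+\mathrm i\tan\theta_a)$. By continuity from $\omega=0$, it follows that $\operatorname{Im}\ell(\mathrm i\omega)=\sum_a\theta_a$.

Now integrate $\ell(s)/s$ around a quarter annulus in the first quadrant, take imaginary parts, and let the radii tend to $0$ and $\infty$. This gives Bode's relation
$$\int_0^\infty\operatorname{Im}\ell(\mathrm i\omega)\,\frac{d\omega}\omega=\frac\pi2\big(\ell(\infty)-\ell(0)\big),$$
which proves the inequality. ∎

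### B. Error bounds for an arbitrary set of forced vertices

We will compare both $G$ and $\hat G$ with a third system, in which the merged vertices are held at rest. For a nonempty set $V_0\subset\mathcal V$, let the columns of $P_0$ be the unit vectors of the vertices outside $V_0$. The system *clamped at $V_0$* has the transfer matrix $G_0$ obtained by replacing $P$ by $P_0$ in (3). If $V_0=\mathcal V$, then $G_0=0$.

**Proposition 3.** *Let $EE^T$ be diagonal, with $EE^T\le\gamma M$ for some $\gamma>0$. Then there are numbers $p_a\ge0$, $a\in V_0$, with sum $\operatorname{trace}EE^T$, such that*
$$\|G-G_0\|_2^2\le\gamma\sum_{a\in V_0}\log\Big(1+\frac{p_a}{\gamma m_a}\Big).$$

**Proof.** Let the columns of $Q$ be the unit vectors of $V_0$, and put
$$\Omega=(sM+L)^{-1},\qquad Z=sQ^T\Omega Q,\qquad H=s\,\Omega QZ^{-1}.$$
Take $s=\mathrm i\omega$ with $\omega>0$. From $\Omega=\Omega^*(L-\mathrm i\omega M)\Omega$ we get $Z=X+\mathrm iY$, where
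$$X=\omega^2Q^T\Omega^*M\Omega Q>0,\qquad Y=\omega\,Q^T\Omega^*L\Omega Q\ge0 .$$
In particular, $Z$ is invertible. The matrices $X$ and $Y$ are real, because $Z=Z^T$. Next,
$$\Omega-P_0(P_0^T\Omega^{-1}P_0)^{-1}P_0^T=\Omega QH^T,$$
as one checks by multiplying on the right by the invertible matrix $[\,Q\ \ \Omega^{-1}P_0\,]$. Hence $G-G_0=R^{1/2}D^T\Omega QH^TE$, and
$$\|G-G_0\|_2^2=\frac1\pi\int_0^\infty\operatorname{trace}YN\,\frac{d\omega}\omega,\qquad N:=H^*EE^TH .\tag{5}$$

We bound $N$ in two ways. First,
$$N\le\gamma H^*MH=\gamma (Z^*)^{-1}XZ^{-1}=\gamma(X+YX^{-1}Y)^{-1}.\tag{6}$$

Second, for any complex vector $z$, the vector $h=Hz$ equals $z$ on $V_0$ and satisfies
$$(\mathrm i\omega m_i+L_{ii})h_i=\sum_{j\ne i}|L_{ij}|\,h_j\qquad(i\notin V_0).$$
Since $L_{ii}=\sum_{j\ne i}|L_{ij}|$, the Cauchy–Schwarz inequality gives $L_{ii}|h_i|^2\le\sum_{j\ne i}|L_{ij}||h_j|^2$. Thus $|h|^2$ is subharmonic outside $V_0$.

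Consider the random walk with transition probabilities $|L_{ij}|/L_{ii}$, $j\neq i$. Let $\pi_{ia}$ be the probability that, started at $i$, it first meets $V_0$ at $a$. The maximum principle gives $|h_i|^2\le\sum_a\pi_{ia}|z_a|^2$ for all $i$. Put $p_a=\sum_i(EE^T)_{ii}\,\pi_{ia}$. These numbers have the required sum and do not depend on $\omega$. For every $\varepsilon>0$ we obtain
$$N\le N_0:=\operatorname{diag}(p_a)+\varepsilon I .\tag{7}$$

Inequalities (6) and (7) are equivalent to
$$N^{1/2}(X+YX^{-1}Y)N^{1/2}\le\gamma I,\qquad N^{1/2}(\gamma N_0^{-1})N^{1/2}\le\gamma I .$$
Put $X_1=X+\gamma N_0^{-1}$. Adding the two inequalities and using $X_1^{-1}\le X^{-1}$, we find
$$N\le2\gamma\,(X_1+YX_1^{-1}Y)^{-1}.$$

Diagonalizing $M^{-1/2}LM^{-1/2}$ shows that $\Phi=Z+\gamma N_0^{-1}$ has the form required in Lemma 2. The zero eigenvalue contributes to the constant term, so that $\Phi_0\ge\gamma N_0^{-1}$. Also, $\Phi(\infty)=Q^TM^{-1}Q+\gamma N_0^{-1}$. By (5) and the lemma,
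$$\|G-G_0\|_2^2\le\gamma\log\det\big(I+\gamma^{-1}N_0Q^TM^{-1}Q\big).$$
Letting $\varepsilon\to0$ completes the proof. ∎

Now let the columns of $E$ be the unit vectors of $p$ forced vertices. Suppose that every vertex that is forced or merged has mass at least $m_*$. Apply Proposition 3 with $\gamma=1/m_*$, taking for $V_0$ the set of the $t$ merged vertices. The logarithm is concave and $x\log(1+p/x)$ increases with $x$, so (1) gives
$$m_*\|G-G_0\|_2^2\le t\log\Big(1+\frac pt\Big)\le2d\log\Big(1+\frac p{2d}\Big).$$

Clamping the reduced system at its $c$ nontrivial cells produces the same $G_0$. Each of these cells has mass at least $2m_*$. The matrix $P^TEE^TP$ is diagonal, has trace $p$, and is at most $\gamma\hat M$. Hence Proposition 3 also gives
$$m_*\|\hat G-G_0\|_2^2\le c\log\Big(1+\frac p{2c}\Big)\le d\log\Big(1+\frac p{2d}\Big).$$
By the triangle inequality and $(1+\sqrt2)^2<6$, we have proved the following result.

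**Theorem 4.** *Consider a connected mass-damper network with $p$ forced vertices, and any partition into $n-d$ cells. Assume that every vertex that is forced or merged has mass at least $m_*>0$. Then, for all damper constants,*
$$\Xi\le\frac{6d}{m_*}\log\Big(1+\frac p{2d}\Big).\tag{8}$$

The size of the network, its topology and the remaining masses do not appear in (8). For unit masses one has $\|G\|_2^2=\frac p2(1-\frac1n)$ by [1]. So whenever $d/p$ is small, *every* partition has a small relative error, even one that merges distant vertices with very different dampers.

### C. Uniform forcing and spanning trees

Sharper results hold under *uniform forcing*, by which we mean $E=M^{1/2}$. Every vertex then has its own input, and unit impulses at all inputs inject the same kinetic energy. For unit masses this is the case $V_f=\mathcal V$. Each term of (4) is now multiplied by $m_i$, so the almost equitable error equals $d/2$.

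**Definition 5.** For a spanning tree $T$ of $\hat{\mathcal G}$, let
$$\Delta_T:=\frac{\det J_T}{\det\hat J_T}=\frac{\prod_Cm(C)\,\prod_Sm(S)}{\sigma_M\prod_im_i}.\tag{9}$$
Here $C$ runs over the cells, $S$ runs over the $d+1$ components of $(\mathcal V,T)$, and the second equality follows from (2). The *distortion* of the partition is $\Delta:=\max_T\Delta_T$.

The distortion depends only on the graph, the partition and the ratios of the masses.

Choose $U=[\,U_1\ U_2\,]$ such that the columns of $[\,\sigma_M^{-1/2}\mathbf 1\ \ U\,]$ form an $M$-orthonormal basis and $\operatorname{im}[\,\mathbf 1\ U_1\,]=\operatorname{im}P$. Since $D^T\mathbf 1=0$, we have
$$D_F^TUU^TD_F=J_F,\qquad D_F^TU_1U_1^TD_F=\hat J_F .\tag{10}$$

The matrices $A=U^TLU$ and $\hat A=U_1^TLU_1$ are positive definite. Denote their orthonormal eigenpairs by $(\lambda_i,\mathbf v_i)$ and $(\mu_j,\mathbf w_j)$, with the eigenvalues in decreasing order. We identify $\mathbb R^{\hat n-1}$ with the first coordinates of $\mathbb R^{n-1}$. If $\hat n=1$, empty sums are zero and empty determinants are one. We have
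$$G(s)=\sum_i\frac{(R^{1/2}D^TU\mathbf v_i)(M^{1/2}U\mathbf v_i)^T}{s+\lambda_i},\tag{11}$$
and $\hat G$ has the same form with $(\mu_j,\mathbf w_j)$. It follows that $\|G\|_2^2=\frac{n-1}2$, that $\|\hat G\|_2^2=\frac{\hat n-1}2$, and that
$$
\begin{aligned}
2\Xi&=n+\hat n-2-4\sum_{i,j}\frac{\lambda_i\,(\mathbf v_i^T\mathbf w_j)^2}{\lambda_i+\mu_j}\\
&=d+\sum_j\Big(4\mu_j\,\mathbf w_j^T(\mu_jI+A)^{-1}\mathbf w_j-2\Big).
\end{aligned}\tag{12}
$$

Put $\Gamma=\hat A^{-1}U_1^TLU_2$ and $g_j=\Gamma^T\mathbf w_j$. For some $\Sigma>0$,
$$A=\begin{bmatrix}\hat A&\hat A\Gamma\\ \Gamma^T\hat A&\Gamma^T\hat A\Gamma+\Sigma\end{bmatrix}.$$
The Schur complement of $sI+\hat A$ in $sI+A$ equals $\Sigma+s\Phi(1/s)$, where
$$\Phi(s)=I+\sum_j\frac s{s+1/\mu_j}\,g_jg_j^T .$$
Since $\Gamma^T\hat A(\mu_jI+\hat A)^{-1}\mathbf w_j=g_j/2$, block inversion gives
$$\mathbf w_j^T(\mu_jI+A)^{-1}\mathbf w_j=\frac1{2\mu_j}+\frac14\,g_j^T\big(\Sigma+\mu_j\Phi(1/\mu_j)\big)^{-1}g_j .$$
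Substitution in (12) yields the exact expression
$$2\Xi=d+\sum_jg_j^T\big(\Phi(1/\mu_j)+\Sigma/\mu_j\big)^{-1}g_j .\tag{13}$$

Thus $2\Xi\ge d$, with equality exactly when $\Gamma=0$. This condition says that $U_2^TM(M^{-1}LP)=0$, which is almost equitability. In the other direction, omitting $\Sigma$ from (13) and applying Lemma 2 gives
$$2\Xi\le d+\log\det(I+\Gamma^T\Gamma).\tag{14}$$

It remains to remove the dampers from (14). For a matrix $B$ with $\hat n-1$ rows, let $\wedge B$ be the vector of its maximal minors, so that $\|{\wedge B}\|^2=\det BB^T$. The matrix
$$W=[\,I\ \ \Gamma\,]=\hat A^{-1}U_1^TDRD^TU$$
satisfies $\|{\wedge W}\|^2=\det(I+\Gamma^T\Gamma)$. With $r_T=\prod_{e\in T}r_e$, the Cauchy–Binet formula gives
$$\wedge W=\frac{\sum_Tr_T\det(U_1^TD_T)\,\wedge(D_T^TU)}{\sum_Tr_T\det\hat J_T}.$$
The sums run over the spanning trees of $\hat{\mathcal G}$, because $\det(U_1^TD_T)^2=\det\hat J_T$ vanishes for all other sets of $\hat n-1$ edges. By (10), the term for $T$ in the numerator has norm $r_T\det\hat J_T\,\sqrt{\Delta_T}$. The triangle inequality now shows that $\|{\wedge W}\|^2\le\Delta$.

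For equal masses, (1), (9) and the arithmetic-geometric mean inequality give
$$\Delta\le\frac{2^d}n\Big(\frac n{d+1}\Big)^{d+1}\le\Big(\frac{2n}{d+1}\Big)^d .$$
We collect these conclusions.

**Theorem 6.** *Consider a connected mass-damper network under uniform forcing, and any partition into $n-d$ cells. For all damper constants,*
$$\frac d2\le\Xi\le\frac d2+\frac12\log\Delta .\tag{15}$$
*Equality holds on the left if and only if the partition is almost equitable. If the masses are equal, then $\Xi\le\frac d2\log\frac{2en}{d+1}$.*

In particular, under uniform forcing an almost equitable partition is optimal among all partitions with the same number of cells. This need not be so for other inputs; see the discussion in [7, Sec. 3.1.1].

### D. Worst-case dampers

To approach the upper bound in (15), we let the dampers of a spanning tree act one at a time, on widely separated time scales.

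Order the edges of a spanning tree $T$ of $\hat{\mathcal G}$ as $e_1,\dots,e_{\hat n-1}$, and put $T_j=\{e_1,\dots,e_j\}$. The edge $e_j$ joins two components of $T_{j-1}$ in $\mathcal G$, of masses $x,x'$. It also joins two components of $T_{j-1}$ in $\hat{\mathcal G}$, of masses $\hat x\ge x$ and $\hat x'\ge x'$. Define
$$q_j=\frac{1/x+1/x'}{1/\hat x+1/\hat x'}\ge1,\qquad \psi(q)=\log q-2\,\frac{q-1}{q+1}.\tag{16}$$
By (2), the numerator of $q_j$ is $\det J_{T_j}/\det J_{T_{j-1}}$, and the denominator is the same ratio for $\hat J$. Hence $\prod_jq_j=\Delta_T$.

**Lemma 7.** *Give $e_j$ the weight $\varepsilon^j$, and all edges outside $T$ the weight $\varepsilon^{\hat n}$. Under uniform forcing,*
$$\lim_{\varepsilon\to0}2\Xi=d+\log\Delta_T-\sum_j\psi(q_j).$$

**Proof.** Let $a_j=U^TD_{\{e_j\}}$, and let $\hat a_j$ be its orthogonal projection onto $\mathbb R^{\hat n-1}$. Apply the Gram–Schmidt process to these two sequences. It produces unit vectors $\bar{\mathbf v}_j,\bar{\mathbf w}_j$ and residual lengths $\alpha_j,\beta_j$. By (10), $\alpha_j^2/\beta_j^2=q_j$.

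Fix $j<\hat n$ and put $\xi=a_1\wedge\dots\wedge a_j\neq0$. By the Cauchy–Binet formula, the $j$-th compound matrix of $A$, divided by $\varepsilon^{j(j+1)/2}$, tends to $\xi\xi^T$. The largest eigenvalue of the compound matrix is $\lambda_1\cdots\lambda_j$, with eigenvector $\mathbf v_1\wedge\dots\wedge\mathbf v_j$. Thus
$$\lambda_1\cdots\lambda_j\sim\varepsilon^{j(j+1)/2}\alpha_1^2\cdots\alpha_j^2,$$
and the span of $\mathbf v_1,\dots,\mathbf v_j$ tends to that of $a_1,\dots,a_j$.

Consequently $\lambda_j\sim\varepsilon^j\alpha_j^2$, and $\mathbf v_j\to\bar{\mathbf v}_j$ up to sign. In the same way $\mu_j\sim\varepsilon^j\beta_j^2$, and $\mathbf w_j\to\bar{\mathbf w}_j$ up to sign. For $i\ge\hat n$ we have $\lambda_i=O(\varepsilon^{\hat n})$, since $A$ is within $O(\varepsilon^{\hat n})$ of a matrix of rank $\hat n-1$.

Consider the double sum in (12). The terms with $i>j$ tend to zero, because $\lambda_i/\mu_j\to0$. So do the terms with $i<j$, because $\bar{\mathbf w}_j^Ta_l=\bar{\mathbf w}_j^T\hat a_l=0$ for $l<j$. Finally, $\bar{\mathbf v}_j^T\bar{\mathbf w}_j=\beta_j/\alpha_j$, so the term with $i=j$ tends to $1/(1+q_j)$. Therefore $2\Xi\to d+2\sum_j\frac{q_j-1}{q_j+1}$, as claimed. ∎

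The following theorem rests on an ordering of the edges for which the loss $\sum_j\psi(q_j)$ is bounded independently of $n$.

**Theorem 8.** *Fix a connected graph, the masses, and a partition into $n-d$ cells. Let $\kappa=\max_im_i/\min_im_i$. Under uniform forcing,*
$$\max\{d,\ \log\Delta-3d\log\kappa\}\le\sup_R2\Xi\le d+\log\Delta .\tag{17}$$
*For equal masses, the two sides differ by a factor of at most two. If, in addition, only one cell is nontrivial, then*
$$\sup_R2\Xi\ge d+\log\Delta-\frac{d+1}{24}.\tag{18}$$

**Proof.** Under uniform forcing, a common scaling of the masses changes neither $\Xi$ nor $\Delta$. So assume that $1/\kappa\le m_i\le1$, and choose $T$ with $\Delta_T=\Delta$. By Theorem 6 and Lemma 7, it suffices to order $T$ so that the loss is small.

*Estimates for $\psi$.* We have $\psi(1)=0$ and $\psi'(q)=(q-1)^2/(q(q+1)^2)\in[0,1/q]$. Hence $\psi$ is increasing, and
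$$\psi(bq)\le\psi(q)+\log b\qquad(b,q\ge1).\tag{19}$$
With $w=\frac{q-1}{q+1}$, the series $\log q=2(w+w^3/3+\cdots)$ gives
$$\psi(q)\le\frac{2w^3}{3(1-w^2)}=\frac{(q-1)^3}{6q(q+1)}\le\frac{(q-1)^2(1-q^{-2})}{24}.\tag{20}$$
Define a positive decreasing function by $\phi(x)=1/(24x^2)$ for $x\ge1$, and $\phi(x)=\frac1{24}-\log x$ for $0<x\le1$. Then
$$\psi(1+m/x)\le\phi(x)-\phi(x+m)\qquad(x>0,\ 0<m\le1).\tag{21}$$
For $x\ge1$ this follows from (20). For $x+m\le1$ it follows from $\psi\le\log$. In the remaining case, (19) bounds the left side by $\psi(x+m)-\log x$, and the first case gives $\psi(x+m)\le\phi(1)-\phi(x+m)$.

*The ordering.* We add the edges of $T$ one by one. A *block* is a component of the current forest in $\mathcal G$ that contains a merged vertex. A block is *open* if it meets an unused edge of $T$.

Every component of $(\mathcal V,T)$ contains a merged vertex, since $T$ connects $\hat{\mathcal G}$ and $d\ge1$. Hence an open block exists as long as unused edges remain. At each step, choose an open block of least mass $x$, and add an unused edge of $T$ that meets it.

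By induction, a component that is not a block is a single unmerged vertex, and it is also isolated in the current forest of $\hat{\mathcal G}$. Each step therefore either *attaches* such a vertex to a block, or *joins* two open blocks. The chosen mass $x$ never decreases from one step to the next.

At every step, a block with $\tau$ merged vertices has mass at most $\tau(x+1)$. Indeed, this holds initially, an attachment produces a block of mass at most $x+1$, and a join adds both the masses and the values of $\tau$.

*Attachments.* If a vertex of mass $m$ is attached, then $x'=\hat x'=m$ in (16), so $q_j\le1+m/x$. By (21), the loss is at most the decrease of the sum of $\phi(m(S))$ over all blocks $S$. Joins also decrease this positive sum. The total loss from attachments is thus at most its initial value, and hence at most
$$t\,\big(\tfrac1{24}+\log\kappa\big).\tag{22}$$

*Joins.* Initially, $c$ components of the forest in $\hat{\mathcal G}$ contain merged vertices. Each join unites two of them, so there are $c-1$ joins. Suppose that the two components contain $\tau$ and $\tau'$ merged vertices. Both numbers are at least $2$, so
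$$b:=\frac{\tau\tau'}{\tau+\tau'}\ge1 .$$
The two components are unions of blocks, and $x+1\le2\kappa x$. Hence $\hat x\le2\kappa\tau x$ and $\hat x'\le2\kappa\tau'x$. Since $x'\ge x$, (16) gives $q_j\le4\kappa b$. By (19),
$$\psi(q_j)\le\psi(4)+\log\kappa+\log b .$$

Consider the product of the numbers $\tau$ over all components in $\hat{\mathcal G}$ that contain merged vertices. A join divides it by $b$, and an attachment leaves it unchanged. It starts at $\prod_C|C|\le2^d$ and ends at $t\ge1$. The terms $\log b$ therefore add up to at most $d\log2$.

Combining this with (1), (22) and $\psi(4)=\log4-\frac65$, we obtain
$$\sum_j\psi(q_j)\le d\,\big(\tfrac1{12}+\log8-\tfrac65\big)+3d\log\kappa\le d+3d\log\kappa .$$
This proves (17). If $c=1$ and $\kappa=1$, there are no joins and $t=d+1$, so (22) gives (18). ∎

**Example 9.** Take $n\ge3$ unit masses, all forced, and merge two vertices. If the two components of $(\mathcal V,T)$ have sizes $n_1$ and $n_2$, then $\Delta_T=2n_1n_2/n$.

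On a cycle, any two vertices can be separated by cutting the cycle into two arcs of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Hence $\Delta=\frac2n\lfloor n^2/4\rfloor$. By (18), $\sup_R\Xi$ lies within $\frac1{24}$ of $\frac12(1+\log\Delta)$.

On a path whose first two vertices are merged, $\Delta=2(n-1)/n$. Hence $\frac12\le\Xi<\frac12(1+\log2)$, for all $n$ and all dampers.

We can now show that Theorem 4 has the correct order throughout its range.

**Corollary 10.** *For all integers $d,p\ge1$ there are a connected network of unit masses with $p$ forced vertices, and a partition into $n-d$ cells, such that*
$$\Xi\ge\frac d5\log\Big(1+\frac p{2d}\Big).$$

**Proof.** If $p\le d+1$, take $n=d+1$ and a single cell. By (4),
$$\Xi=\frac{pd}{2(d+1)}\ge\frac p4\ge\frac d2\log\Big(1+\frac p{2d}\Big).$$

Otherwise, take the complete graph on $n=p$ forced vertices, and merge $d+1$ of them into one cell. Let $T$ attach the other vertices to these as evenly as possible. With $b=\lfloor p/(d+1)\rfloor$, formula (9) gives $\Delta\ge b^d$. Also, $1+\frac p{2d}\le b+2\le3b$. By (17),
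$$d\log\Big(1+\frac p{2d}\Big)\le d\log3+\log\Delta\le2(1+\log3)\sup_R\Xi<5\sup_R\Xi .\qquad∎$$

## III. Second-order physical network systems

The clustering scheme of [1] also applies to mass-spring-damper systems. Our upper bounds do not extend to them, even in the simplest case. Place a spring of stiffness $\rho r_e$, with $\rho>0$, in parallel with each damper, and keep the same output. This replaces $sM+L$ by $sM+(1+\rho/s)L$ in (3). Denote the resulting squared error by $\Xi_\rho$, and let $\Xi$ still denote the error without springs.

**Proposition 11.** *Assume uniform forcing. Then $\Xi_\rho$ is nondecreasing in $\rho$, and $\Xi_\rho\ge\Xi\ge d/2$. Moreover, $\Xi_\rho=d/2$ if and only if the partition is almost equitable. If $A$ and $\hat A$ have no common eigenvalue, then*
$$\lim_{\rho\to\infty}\Xi_\rho=\frac{n+\hat n-2}2 .$$

**Proof.** In (11), each factor $1/(s+\lambda)$ becomes $s/(s^2+\lambda s+\rho\lambda)$. Its impulse response is $\dot\xi_\lambda$, where
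$$\ddot\xi_\lambda+\lambda\dot\xi_\lambda+\rho\lambda\xi_\lambda=0,\qquad\xi_\lambda(0)=0,\quad\dot\xi_\lambda(0)=1 .$$
Let $I_0,I_1,I_2$ be the integrals over $(0,\infty)$ of $\xi_\lambda\xi_\mu$, $\dot\xi_\lambda\xi_\mu$ and $\dot\xi_\lambda\dot\xi_\mu$. The integral of $\xi_\lambda\dot\xi_\mu$ is then $-I_1$. Integrating the derivatives of $\dot\xi_\lambda\xi_\mu$, $\xi_\lambda\dot\xi_\mu$ and $\dot\xi_\lambda\dot\xi_\mu$ gives
$$I_2=\lambda(\rho I_0+I_1)=\mu(\rho I_0-I_1),\qquad(\lambda+\mu)I_2+\rho(\mu-\lambda)I_1=1 .$$
Hence $1/I_2=\lambda+\mu+\rho(\lambda-\mu)^2/(2\lambda\mu)$. The norms of $G$ and $\hat G$ are therefore unchanged, and (12) becomes
$$2\Xi_\rho=n+\hat n-2-4\sum_{i,j}\frac{\lambda_i\,(\mathbf v_i^T\mathbf w_j)^2}{\lambda_i+\mu_j+\rho\,(\lambda_i-\mu_j)^2/(2\lambda_i\mu_j)} .$$
For an almost equitable partition, each $\mathbf w_j$ is an eigenvector of $A$. Only terms with $\lambda_i=\mu_j$ then survive, so $\Xi_\rho=\Xi$. All claims now follow from this formula and Theorem 6. ∎

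Consider again the path of Example 9, with unit dampers. Any eigenvector $v$ of $L$ with eigenvalue $\mu>0$ has $v_1\ne0$, by the three-term recurrence. Therefore $v_1-v_2=\mu v_1\ne0$.

If $\mu$ were also an eigenvalue of $\hat A$, there would be a vector $w\neq0$ with $w_1=w_2$ and $Lw-\mu w=\alpha(1,-1,0,\dots,0)^T$. Multiplication by $v^T$ gives $\alpha=0$. Then $w$ is an eigenvector of $L$ with $w_1=w_2$, a contradiction.

Thus a single merge, whose squared error is below $0.85$ for all dampers, has squared error tending to $n-\frac32$ as the springs stiffen.

## IV. Conclusions and Outlook

We have quantified how far the damper independence observed in [1] extends beyond almost equitable partitions. For unit masses, the largest possible squared error with $p$ forced vertices and order reduction $d$ is of order $d\log(1+p/d)$. Under uniform forcing, almost equitable partitions are exactly those that attain the lower bound $d/2$, and the distortion controls the excess. For equal masses, dampers on separated time scales along a spanning tree show that this bound is sharp within a factor of two.

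Several questions remain open. We have not found the best constant in (8), and we do not know whether the supremum in (17) always equals one of the limits in Lemma 7. For widely different masses the bound (15) can be loose, since (12) also gives $2\Xi\le n+\hat n-2$. A combinatorial expression that captures the worst case within an absolute factor for all masses would complete the picture.
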